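# A Monotonicity Proof that FairPairs Collects Unbiased Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Clicks on search results depend on position as well as on relevance. Radlinski and Joachims (2006) showed that randomly flipping adjacent results separates the two effects: under two assumptions about users, the more relevant document of a pair is precisely the one more likely to be clicked in the lower position. We give a simpler proof of this theorem, with no additional hypotheses. One identity shows that a document's click advantage over a fixed partner increases strictly with its relevance. The advantage is zero at equal relevance, and the theorem follows. We then derive the accompanying guarantee that error minimization returns the ideal ranking.

## Introduction

Search logs are an attractive source of training data for ranking functions, but users favor whatever is shown near the top of the page (Joachims *et al.* 2005). The FairPairs algorithm (Radlinski & Joachims 2006) responds by showing two neighboring documents in random order and counting only clicks on the lower one. The main theorem about FairPairs says that the two resulting click probabilities are ordered exactly as the two relevances are.

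In this paper, we observe that the theorem is easiest to prove by holding one relevance fixed and letting the other vary. The central assumption on users then says that a certain function is increasing, and the theorem compares two values of that function. We first discuss earlier arguments and describe the setting. We then prove the theorem, examine how much of the assumption it uses, and finish with its consequence for learning.

## Proof Alternatives

The closest earlier argument, and the only proof of this theorem known to us, is that of Radlinski and Joachims (2006, Theorem 1). They expand the difference of the two click probabilities as a sum over the possible surroundings of the pair. If the sum is positive, they extract a positive term. They next invoke a version of the theorem for fixed surroundings, which is attributed to their second assumption without a derivation. This version is applied once to order the relevances and once more to carry the sign to all the other terms. A negative sum is handled in the same way.

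Our proof keeps their use of a common distribution for the surroundings. It replaces the intermediate equivalence, the extraction of a term, the transfer of its sign and the division into cases by a single identity. That identity also supplies the step they left to the reader.

Later work proves related results from different premises. The analyses of TopRank (Lattimore *et al.* 2018, Assumption 3) and of Pairwise Differentiable Gradient Descent (Oosterhuis & de Rijke 2018, Assumption 5) assume that exchanging two documents favors the better one. BubbleRank (Li *et al.* 2019) assumes that click probabilities factor into attraction and examination, with an exchange condition on examination. In the FairPairs model the effect of an exchange has to be deduced, so these arguments do not prove the theorem considered here.

Finally, the device we use is familiar from choice theory. In a simply scalable model (Tversky & Russo 1969), the probability of choosing an item over a fixed rival increases with the item's scale value and equals one half at a tie. It therefore reveals which item has the larger value. Our contribution is to recognize the same structure in the FairPairs assumptions. None of the cited results is used in our proofs.

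## Presentation Bias

Fix a query, and let the real number $r_i$ be the relevance of document $d_i$. Whether a result is clicked may depend on its rank and on the rest of the page. We collect these influences in one variable.

**Definition 1 (Context).** *The context of two adjacent results is $x=(\mathbf r_\uparrow,\mathbf r_\downarrow)$, where $\mathbf r_\uparrow$ and $\mathbf r_\downarrow$ list, in order, the relevances of the results above and below them.*

The length of $\mathbf r_\uparrow$ determines the ranks of the pair, so dependence on $x$ includes dependence on position.

## Bias-Free Feedback

Table 1 describes how the data is collected. We write $d_j\triangleleft d_i$ when the two documents form a pair and $d_i$ is displayed as its lower member.

> 1. Start from a ranked list of results.
> 2. Toss a fair coin to choose between pairing ranks $(1,2),(3,4),\ldots$ and pairing ranks $(2,3),(4,5),\ldots$
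> 3. Use an independent fair coin for each pair to decide whether to reverse it.
> 4. Display the list. A click on the lower member of a pair is one vote for that document over its partner.

Table 1: The FairPairs algorithm of Radlinski and Joachims.

Given the initial list and the pairing, the order within a pair is set by its own fair coin, while its context is set by the other coins. Each context thus occurs together with $d_i\triangleleft d_j$ and together with $d_j\triangleleft d_i$ with equal probability. For documents that are paired with positive probability, this gives

$$P(x\mid d_i\triangleleft d_j)=P(x\mid d_j\triangleleft d_i).\tag{1}$$

We need no other property of the algorithm.

## Theoretical Analysis

We now state the user model of Radlinski and Joachims and prove their theorem.

**Assumption 1 (Document Identity).** *The displayed documents affect click probabilities only through their relevances.*

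We may therefore write $g_x(a,b)$ for the probability that the lower member of a pair is clicked in context $x$, when the upper member has relevance $a$ and the lower has relevance $b$.

Two scores describe what happens when the relevance of one member rises from $v$ to $u>v$, while its partner stays at relevance $t$.

**Definition 2 (Item Relevance Score).** *The effect of improving the lower member is*

$$\delta^{rel}=g_x(t,u)-g_x(t,v).$$

**Definition 3 (Ignored Relevance Score).** *The effect of improving the upper member is*

$$\delta^{ign}=g_x(u,t)-g_x(v,t).$$

**Assumption 2 (Relevance Score Assumption).** *For all $x$, $t$ and $u>v$, we have $\delta^{rel}>\delta^{ign}$.*

The original formulation leaves the partner's relevance free in each score. We require only the instances where it is the same in both. Neither score is assumed to have a particular sign.

Let $P_{ij}=E[\,g_x(r_j,r_i)\mid d_j\triangleleft d_i\,]$ be the probability that $d_i$ is clicked when it is paired below $d_j$.

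**Theorem 1.** *If Assumptions 1 and 2 hold and the documents $d_i,d_j$ satisfy (1), then*

$$r_i>r_j\iff P_{ij}>P_{ji}.$$

*Proof.* Taking expectations over the common distribution of $x$ in (1), define the click advantage

$$F(u)=E\,[\,g_x(r_j,u)-g_x(u,r_j)\,].$$

For $u>v$, the definitions of the scores with $t=r_j$ and Assumption 2 give

$$F(u)-F(v)=E\,[\,\delta^{rel}-\delta^{ign}\,]>0.\tag{2}$$

So $F$ is strictly increasing, and $r_i>r_j$ if and only if $F(r_i)>F(r_j)$. This is the claim, because $F(r_i)=P_{ij}-P_{ji}$ and $F(r_j)=0$. □

The relevances need not be distinct. The same proof shows that $P_{ij}=P_{ji}$ exactly when $r_i=r_j$.

## Practical Considerations

The proof also shows which part of Assumption 2 matters for a real search engine. For $r_i>r_j$, the equality in (2) reads

$$P_{ij}-P_{ji}=E\,[\,\delta^{rel}-\delta^{ign}\,]\qquad\text{with } u=r_i,\ \ v=t=r_j.$$

Under Assumption 1 and (1), the pair is therefore ordered correctly if and only if this one instance of the score inequality holds on average. It may fail in individual contexts, for example at ranks that users never see.

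This instance involves a pair with equal relevances. Assumption 2 covers such pairs, and no proof can do without them. To see this, take three documents with relevances $0$, $1$ and $4$. In every context let $g_x(a,b)=b/4$, except that $g_x(1,0)=1/2$. Table 2 lists all the instances in which the partner differs from both $u$ and $v$. Each satisfies $\delta^{rel}>\delta^{ign}$. Yet $g_x(0,1)=1/4<1/2=g_x(1,0)$, so clicks favor the document of relevance $0$ over the one of relevance $1$.

| $u$ | $v$ | $t$ | $\delta^{rel}$ | $\delta^{ign}$ |
|---|---|---|---|---|
| 1 | 0 | 4 | $1/4$ | $0$ |
| 4 | 0 | 1 | $1/2$ | $0$ |
| 4 | 1 | 0 | $3/4$ | $-1/2$ |

Table 2: Scores in a model where the inequality holds for distinct relevances but the conclusion of Theorem 1 fails.

## Learning Convergence

For completeness, we derive the second theorem of Radlinski and Joachims. The estimates are theirs, arranged here as one chain of inequalities.

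Consider finitely many documents with distinct relevances, with votes collected by FairPairs under Assumptions 1 and 2. For $i\ne j$, let $n_{ij}>0$ count the presentations with $d_j\triangleleft d_i$. Let $c_{ij}$ count those in which $d_i$ was clicked, and put $p_{ij}=c_{ij}/n_{ij}$. The error of a ranking is the number of votes it contradicts.

**Theorem 2.** *Let $\epsilon=\frac12\min_{i\ne j}|P_{ij}-P_{ji}|$, and suppose that for all $i\ne j$,*

$$|1-n_{ji}/n_{ij}|<\epsilon\qquad\text{and}\qquad|p_{ij}-P_{ij}|<\epsilon/2.$$

*Then the ranking $f^*$ by decreasing relevance is the unique ranking of minimum error. In particular, a learner that minimizes error over a class containing $f^*$ returns $f^*$.*

*Proof.* Let $r_i>r_j$. Theorem 1 gives $P_{ij}\ge P_{ji}+2\epsilon$. Since $0\le p_{ji}\le1$,

$$\frac{c_{ji}}{n_{ij}}=p_{ji}\frac{n_{ji}}{n_{ij}}\le p_{ji}+\epsilon<P_{ji}+\frac{3\epsilon}{2}\le P_{ij}-\frac{\epsilon}{2}<\frac{c_{ij}}{n_{ij}}.$$

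Hence $c_{ji}<c_{ij}$. The pair adds $c_{ji}$ to the error of a ranking that puts $d_i$ above $d_j$, and $c_{ij}$ otherwise. So $f^*$ incurs the smaller amount on every pair, and any other ranking incurs the larger amount on at least one. □

## Conclusions

We have proved the FairPairs theorem at full strength from one observation: the difference between the two relevance scores, averaged over contexts, is the increment of the click advantage. The original proof was already short. The present one removes its intermediate equivalence and its case analysis, makes the use of the score assumption explicit, and gives the exact size of the gap between the two click probabilities.
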